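# Failure of Norm Convergence of Bound-Constrained SQP Methods in the Identification of a Conductivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Levenberg-Marquardt SQP method of Burger and Mühlhuber converges locally for the identification of a conductivity from distributed data if the exact conductivity lies strictly above its prescribed lower bound. We show that this interior condition cannot be removed by adding the bound to the quadratic subproblems.

On every smooth bounded domain in dimension $d\ge2$, and for every parameter space $H^m$ with integer $m>d/2$, we construct a smooth right-hand side with the following properties. The unique solution is the constant lower bound, and the constrained method fails to converge in $H^m$ for an open and dense set of nearby admissible initial guesses. For some initial guesses arbitrarily close to the solution, the error never falls below 99% of its initial value. This holds with exact data, a feasible initial state, and any bounded sequence of penalty parameters with bounded ratios $\beta_k/\beta_{k+1}$.

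The same example applies to the constrained Levenberg-Marquardt method and to the projected Landweber iteration. It is sharp in two respects: the iterates converge in $H^s$ for every $s<m$, and without the bound they converge in $H^m$.

**Keywords:** Parameter Identification, Sequential Quadratic Programming, Iterative Regularization, Bound Constraints, Weak and Strong Convergence.

**AMS Subject Classification:** 35R30, 65J20, 90C55

## 1 Introduction

A standard model problem of parameter identification is to recover the conductivity $q$ in

$$-\operatorname{div}(q\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,\tag{1.1}$$

from an observation of $u$ in $L^2(\Omega)$. Ellipticity requires a positive lower bound on $q$.

Burger and Mühlhuber [6] introduced the *Levenberg-Marquardt SQP* (LMSQP) method. They showed that it is a locally convergent regularization method for (1.1), in the norm of $H^d(\Omega)$, when the exact conductivity is an interior point of the admissible set. At the end of [6, Section 4.2] they state, without proof, that local convergence extends to the remaining case once the bound is imposed in each quadratic subproblem.

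We prove that this extension is false in every dimension $d\ge2$. Normalize the bound to $q\ge1$, and consider the methods of Section 2 with penalty parameters satisfying (2.1). We construct one smooth $f$, for which $\hat q\equiv1$ is the only conductivity that fits the data, such that the following holds near $\hat q$ in $H^m(\Omega)$, $m>d/2$.

* For every $\epsilon>0$ there are smooth admissible $q_0\neq\hat q$, arbitrarily close to $\hat q$, with $\|q_k-\hat q\|_{H^m}\ge(1-\epsilon)\|q_0-\hat q\|_{H^m}$ for all $k$.
* The admissible initial guesses from which the iteration converges in $H^m$ form a nowhere dense set. From the others, no stopping rule yields a regularization method in $H^m$.
* The iterates always converge weakly, and they converge in norm if the bound is dropped.

Thus an exact piece of prior information destroys the convergence of the method.

Section 2 defines the iterations and rewrites them in the parameter space. Section 3 derives the three statements from an assumption on the linearized problem. Section 4, the main part of the paper, constructs a state that satisfies this assumption. Section 5 lists what remains open.

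### 1.1 Notations and Definitions

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary, and let $m>d/2$ be an integer. The choice in [6] is $m=d$. We put $Z=L^2(\Omega)$ and $Q=H^m(\Omega)$, with

$$\langle g,h\rangle=\sum_{|\alpha|\le m}\kappa_\alpha\int_\Omega\partial^\alpha g\,\partial^\alpha h$$

for fixed weights $\kappa_\alpha>0$. Norms of functions without a subscript refer to $Q$. The admissible set is

$$Q_{ad}=1+\mathcal K,\qquad\mathcal K=\{h\in Q\mid h\ge0\}.$$

Any other positive constant bound reduces to this one by scaling.

The exact parameter is $\hat q\equiv1$. The exact state $\hat u\in C^\infty(\overline\Omega)$ vanishes on $\partial\Omega$. It determines the right-hand side $f=-\Delta\hat u$ and the data $z=\hat u$. We write $F(q)\in Z$ for the solution of (1.1).

### 1.2 Iterative Regularization with Convex Constraints

Without constraints, norm convergence for (1.1) is known for the Levenberg-Marquardt method [11] and for the LMSQP method [6]. With convex constraints, the general results give weak convergence. See Eicke [8] for the projected Landweber iteration, Kaltenbacher and Huynh [13] for nonlinear projected gradient and SQP-type methods, and the survey [7].

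In abstract convex minimization, norm convergence can fail. Güler [10] showed this for the proximal point method and Hundal [12] for alternating projections (cf. also [2]). Recent examples of Bauschke and Tung cover Cesàro means [3] and FISTA [4]. In these works the convex set or the functional is designed for the purpose.

In our setting the norm, the constraint and the observation are prescribed, the forward map is nonlinear, and only $f$ is at our disposal. We know of no earlier counterexample for this problem.

The idea of leading an orbit through an orthogonal sequence by many small rotations is due to Genel and Lindenstrauss [9] and Hundal [12]. Our contributions are its realization by the operator $h\mapsto\operatorname{div}(h\nabla\hat u)$ and a criterion that tolerates both the nonlinearity and the infeasibility of the SQP iterates.

## 2 The Constrained Iterations

Let $q_0\in Q_{ad}$ and let $u_0=F(q_0)$. We assume that the penalty parameters $\beta_k>0$ satisfy

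$$\sup_k\beta_k<\infty,\qquad\beta_k\le b\,\beta_{k+1}\quad\text{for some }b\ge1\text{ and all }k.\tag{2.1}$$

This covers constant and geometrically decreasing sequences, and it is implied by the conditions of [6, Theorem 3.4].

**Method 1 (Constrained LMSQP Method).** The pair $(u_{k+1},q_{k+1})\in H^1_0(\Omega)\times Q_{ad}$ minimizes

$$\tfrac12\|u-z\|_Z^2+\tfrac{\beta_k}2\|q-q_k\|^2\quad\text{subject to}\quad-\operatorname{div}\big(q_k\nabla u+(q-q_k)\nabla u_k\big)=f.$$

**Method 2 (Constrained Levenberg-Marquardt Method).** Compute $q_{k+1}$ as in Method 1, and put $u_{k+1}=F(q_{k+1})$.

**Method 3 (Projected Landweber Iteration).** Let $\beta_k\equiv\beta\ge\|F'(\hat q)\|^2$. Then $q_{k+1}$ is the projection in $Q$ of $q_k-\beta^{-1}F'(q_k)^*(u_k-z)$ onto $Q_{ad}$, and $u_{k+1}=F(q_{k+1})$.

### 2.1 The Iteration in the Parameter Space

Let $\Delta$ carry Dirichlet conditions, and define

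$$B(h)v=\Delta^{-1}\operatorname{div}(h\nabla v),\qquad Th=B(h)\hat u.$$

For $\Phi\in H^2\cap H^1_0$ we have

$$\langle B(h)v,-\Delta\Phi\rangle_Z=\int h\nabla v\cdot\nabla\Phi=-\int v\operatorname{div}(h\nabla\Phi).\tag{2.2}$$

Since $m>d/2$, the space $Q$ embeds compactly into $W^{1,p}(\Omega)$ for some $p>d$. Sobolev's inequality and elliptic regularity give $\|\operatorname{div}(h\nabla\Phi)\|_Z\le C\|h\|_{W^{1,p}}\|\Delta\Phi\|_Z$, as in [6, 11]. Hence $B:Q\to\mathcal L(Z)$ is compact. We denote its norm by $L$.

Put $h_k=q_k-1$ and $v_k=u_k-\hat u$. Equation (1.1) becomes

$$F(1+h)-z=-(I+B(h))^{-1}Th,\tag{2.3}$$

so that $F'(\hat q)=-T$. With $q=1+h$, the linearized equation in Method 1 reads $u-\hat u=R_k(h)$, where

$$R_k(h)=-(I+B(h_k))^{-1}\big(Th+B(h-h_k)v_k\big).\tag{2.4}$$

Let $G_k$ be the linear part of the affine map $R_k$. In Methods 2 and 3 we have $R_k(h_k)=v_k$ and $G_k=F'(q_k)$. In all cases, $h_{k+1}$ is the unique minimizer over $\mathcal K$ of the strongly convex functional

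$$J_k(h)=\frac{\beta_k}2\|h-h_k\|^2+\begin{cases}\frac12\|R_k(h)\|_Z^2&\text{(Methods 1, 2)},\\ \langle v_k,R_k(h)\rangle_Z&\text{(Method 3)}.\end{cases}$$

The unconstrained methods are obtained by replacing the cone $\mathcal K$ with $Q$.

## 3 Convergence Analysis

Throughout this section we fix one of the three methods and a sequence satisfying (2.1). Constants do not depend on the initial guess.

### 3.1 Preliminary Results

We begin with a constrained counterpart of [6, Lemma 3.1]. Let

$$\rho_k^2=\|h_k\|^2+\nu\beta_k^{-1}\|v_k\|_Z^2,\qquad\nu=\frac1{288\,b}.$$

**Lemma 3.1.** *There are $\bar\rho,M>0$ such that, if $\rho_0\le\bar\rho$, then $(\rho_k)$ is nonincreasing and there are numbers $a_k\ge\|v_k\|_Z$ with*

$$\|Th_{k+1}\|_Z\le a_k,\qquad\sum_{k\ge K}\beta_k^{-1}a_k^2\le M\rho_K^2\quad\text{for all }K,\tag{3.1}$$

$$\beta_k\langle h_{k+1}-h_k,p\rangle\ge-a_k\big(\|Tp\|_Z+La_k\|p\|\big)\quad\text{for all }p\in\mathcal K.\tag{3.2}$$

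*The same is true with $Q$ in place of $\mathcal K$.*

*Proof.* Choose $\bar\rho$ so small that $\gamma=2L\bar\rho$ satisfies $\gamma^2\le\nu/4$, and that $\|h\|\le\bar\rho$ implies $\|h\|_\infty\le\frac12$. Then $\gamma<1/33$. Suppose that $\rho_k\le\bar\rho$, and write $r=\|v_k\|_Z$ and $s=h_{k+1}-h_k$. We have

$$\|(I+B(h_k))^{-1}\|\le1+\gamma,\qquad\|R_k(0)\|_Z\le\gamma r.$$

Let $\tilde v=R_k(h_{k+1})$ in Methods 1 and 2, let $\tilde v=v_k$ in Method 3, and put $\ell=\|\tilde v\|_Z$. The optimality condition on a cone is

$$\beta_k\langle s,p\rangle+\langle\tilde v,G_kp\rangle_Z\ge0\quad\text{for all }p\in\mathcal K,\tag{3.3}$$

with equality for $p=h_{k+1}$. Hence

$$\|h_{k+1}\|^2-\|h_k\|^2=-2\beta_k^{-1}\langle\tilde v,G_kh_{k+1}\rangle_Z-\|s\|^2.$$

In Methods 1 and 2, $G_kh_{k+1}=\tilde v-R_k(0)$. The right-hand side is then at most $\beta_k^{-1}(\gamma^2r^2-\ell^2)$.

In Method 3, (2.3) gives $Lr\le\gamma\|T\|$, so $\|G_k\|^2\le(1+\gamma)^4\|T\|^2\le\frac54\beta$. Here $G_kh_{k+1}=\tilde v-R_k(0)+G_ks$, and the right-hand side is at most $\beta^{-1}(\frac54-2+2\gamma)\ell^2$.

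In all cases, therefore,

$$\|h_{k+1}\|^2\le\|h_k\|^2+\beta_k^{-1}\big(\gamma^2r^2-\tfrac12\ell^2\big)\le\rho_k^2.\tag{3.4}$$

We also have $\|R_k(h_{k+1})\|_Z\le\frac94\ell$. For Method 3 this follows from $\|s\|\le\beta^{-1}\|G_k\|r$. Since $\|s\|\le2\bar\rho$, (2.4) and (2.3) yield

$$\|Th_{k+1}\|_Z\le3\ell+\gamma r,\qquad\|v_{k+1}\|_Z\le6\ell+2\gamma r.$$

By (2.1), $\nu\beta_{k+1}^{-1}\|v_{k+1}\|_Z^2\le\beta_k^{-1}(\frac14\ell^2+\gamma^2r^2)$. Adding this to the first inequality in (3.4) gives

$$\rho_{k+1}^2\le\rho_k^2-\beta_k^{-1}\big(\tfrac14\ell^2+\tfrac\nu2r^2\big).$$

With $a_k=3\ell+r$, induction proves (3.1), and (3.3) implies (3.2). □

By (2.3), $\rho_0\le C\|h_0\|$ for small $h_0$. We fix $\rho_*>0$ such that $\|h_0\|<\rho_*$ implies $\rho_0\le\bar\rho$, and we put $\mathcal U=\{h_0\in\mathcal K\mid\|h_0\|<\rho_*\}$. Lemma 3.1 shows that $\beta_k^{-1}\|v_k\|_Z^2\to0$. Thus $\lim\|h_k\|=\lim\rho_k$ exists.

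The following positive statements are of a known type (cf. [6, 11, 13]). We include the short proof for comparison with the lower bounds.

**Proposition 3.2.** *Let $T$ be injective and $\|h_0\|<\rho_*$. Then $h_k\rightharpoonup0$ in $Q$. Hence $q_k\to\hat q$ uniformly and in $H^s(\Omega)$ for all $s<m$. For the unconstrained methods, $q_k\to\hat q$ in $Q$.*

*Proof.* The sequence $(h_k)$ is bounded and $Th_k\to0$, which gives weak convergence.

Let $t_l=\sum_{k<l}\beta_k^{-1}$ and $\sigma_K=\sum_{k\ge K}\beta_k^{-1}a_k^2$. Since $\sum_l(t_l-t_{l-1})/t_l=\infty$, there are infinitely many $l$ with $t_la_{l-1}^2\le1$. Without the constraint we may take $p=-h_l$ in (3.2). For such $l>K$, summation and the Cauchy-Schwarz inequality give

$$\|h_l\|^2\le\langle h_K,h_l\rangle+\sigma_K^{1/2}+L\bar\rho\,\sigma_K.$$

Let $l\to\infty$ and then $K\to\infty$. □

### 3.2 Lower Bounds for Exact Data

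The next assumption concerns only $T$ and $\mathcal K$. It will be verified in Section 4.

**Assumption 1.** The operator $T$ is injective. There are smooth $p_n\in\mathcal K$ with $\|p_n\|\to1$ and $p_n\rightharpoonup0$, numbers $\varepsilon_n\downarrow0$, and a summable sequence $\eta_n>0$ such that

$$\|Tp_n\|_Z\le\eta_n\varepsilon_n,\tag{3.5}$$

$$\langle h,p_{n+1}-p_n\rangle\ge-\eta_n\big(\|h\|+\varepsilon_n^{-1}\|Th\|_Z\big)\quad\text{for all }h\in\mathcal K.\tag{3.6}$$

Condition (3.5) preserves the component of the error along $p_n$ until the residual has dropped to the level $\varepsilon_n$. At that level, (3.6) passes the component on to $p_{n+1}$.

**Lemma 3.3.** *Under Assumption 1 there is a constant $M_1$ with the following property. If $h_0\in\mathcal U$ and $\varepsilon_N^2\le\beta_K$, then there are indices $n(k)\ge N$ with $n(k)\to\infty$ and*

$$\langle h_k,p_{n(k)}\rangle\ge\langle h_K,p_N\rangle-M_1\Big(\rho_K\sum_{n\ge N}\eta_n+\rho_K^2\Big)\quad\text{for all }k\ge K.\tag{3.7}$$

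*Proof.* Let $t_k=\sum_{l=K}^{k-1}\beta_l^{-1}$. Then $t_k\to\infty$, and $t_{k+1}\le(1+b)t_k$ for $k>K$. For $n\ge N$ let $K_n$ be the largest $k$ with $t_k\le\varepsilon_n^{-2}$. Thus $K_n>K$ and $t_{K_n}\ge\varepsilon_n^{-2}/(1+b)$.

Let $k_n$ be the first minimizer of $\|Th_k\|_Z$ over $K<k\le K_n$, and put $k_{N-1}=K$. The sequence $(k_n)$ is nondecreasing. By (3.1), $t_{K_n}\|Th_{k_n}\|_Z^2\le M\rho_K^2$, so (3.6) gives

$$\langle h_{k_n},p_{n+1}-p_n\rangle\ge-C\eta_n\rho_K.\tag{3.8}$$

For $k_{n-1}\le k\le K_n$ we sum (3.2) with $p=p_n$. By (3.5) and $\sum_{l=K}^{k-1}\beta_l^{-1}a_l\le(Mt_k)^{1/2}\rho_K$, we obtain

$$\langle h_k-h_{k_{n-1}},p_n\rangle\ge-C\eta_n\rho_K-C\sum_{l=k_{n-1}}^{k-1}\beta_l^{-1}a_l^2.\tag{3.9}$$

Given $k\ge K$, let $n(k)$ be the least $n\ge N$ with $k\le K_n$. Then $k\ge k_{n(k)-1}$. For $N\le n<n(k)$, add (3.8) and (3.9) with endpoint $k_n$. Then add (3.9) for $n(k)$ with endpoint $k$. The left-hand sides telescope. The ranges of $l$ are disjoint, so (3.1) gives (3.7). □

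**Theorem 3.4 (Stagnation).** *Let Assumption 1 hold and let $\epsilon>0$. Every neighborhood of $\hat q$ in $Q_{ad}$ contains a smooth $q_0\ne\hat q$ such that*

$$\|q_k-\hat q\|\ge(1-\epsilon)\|q_0-\hat q\|\quad\text{for all }k.$$

*Proof.* Take $h_0=tp_N$ and $K=0$ in Lemma 3.3. Since $\rho_0\le Ct$,

$$\|h_k\|\sup_{n\ge N}\|p_n\|\ge t\Big(\|p_N\|^2-C\sum_{n\ge N}\eta_n-Ct\Big).$$

Choose $t$ small and $N$ large. □

To show that failure is typical, we need a stability property under weakly vanishing perturbations.

**Lemma 3.5.** *Let $h_0$ and $h_0^N=h_0+g^N$ belong to $\mathcal U$, where $g^N\rightharpoonup0$. For every fixed $k$, the corresponding iterates satisfy $h_k^N-g^N\to h_k$ in $Q$ and $v_k^N\to v_k$ in $Z$.*

*Proof.* By compactness, $\|B(g^N)\|\to0$, $Tg^N\to0$ and $\alpha_N:=\|g^N\|_\infty\to0$. The case $k=0$ follows from (2.3).

If the claim holds for $k$, then $R_k^N(g^N+h)\to R_k(h)$ and $J_k^N(g^N+h)\to J_k(h)$, uniformly for bounded $h$. Both $g^N+h_{k+1}+\alpha_N$ and $\tilde h^N=h_{k+1}^N-g^N+\alpha_N$ are bounded sequences in $\mathcal K$. Therefore

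$$J_k(\tilde h^N)=J_k^N(h_{k+1}^N)+o(1)\le J_k^N(g^N+h_{k+1}+\alpha_N)+o(1)=J_k(h_{k+1})+o(1).$$

Strong convexity gives $\tilde h^N\to h_{k+1}$. Convergence of $v_{k+1}^N$ follows from (2.3) or (2.4). □

**Theorem 3.6 (Generic Failure of Convergence).** *Under Assumption 1, the set $\mathcal G$ of $h_0\in\mathcal U$ for which $(q_k)$ converges in $Q$ is nowhere dense in $\mathcal U$. For $h_0\in\mathcal U\setminus\mathcal G$ we have $\inf_k\|q_k-\hat q\|>0$.*

*Proof.* By Proposition 3.2, $h_0\in\mathcal G$ if and only if $\lim\|h_k\|=0$. If $h_k=0$ for some $k$, then $R_k(0)=0$ and all later iterates vanish. This proves the second assertion.

Let $\mathcal O$ be the set of $h_0\in\mathcal U$ for which the right-hand side of (3.7) is positive for some $K,N$ with $\varepsilon_N^2\le\beta_K$. It is disjoint from $\mathcal G$. It is open in $\mathcal U$ by Lemma 3.5, applied with $g^N\to0$.

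Let $h_0\in\mathcal G$, and let $t>0$ be small. Choose $K$ with $\rho_K\le t$, and put $g^N=tp_N$. Lemma 3.5 gives

$$\langle h_K^N,p_N\rangle\to t,\qquad\limsup_N\rho_K^N\le2t.$$

For $h_0+tp_N$, the right-hand side of (3.7) thus has lower limit at least $t-4M_1t^2>0$. Hence $h_0+tp_N\in\mathcal O$ for large $N$. It follows that $\mathcal G$ lies in the boundary of the open set $\mathcal O$, which is nowhere dense. □

### 3.3 Consequences for Noisy Data

**Corollary 3.7.** *Let Assumption 1 hold and let $h_0\in\mathcal U\setminus\mathcal G$. Denote by $q_k^\delta$ the iterates for data $z^\delta$. For every stopping rule $k_*(\delta,z^\delta)$,*

$$\inf_{\delta>0}\ \sup_{\|z^\delta-z\|_Z\le\delta}\|q^\delta_{k_*(\delta,z^\delta)}-\hat q\|>0.$$

*Proof.* The data $z^\delta=z$ are admissible at every noise level. Apply Theorem 3.6. □

## 4 Application to the Conductivity Problem

**Theorem 4.1.** *For all $\Omega$, $m$ and $\kappa_\alpha$ as in Section 1.1 there is $\hat u\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega$, for which Assumption 1 holds. For $f=-\Delta\hat u$, the conductivity $\hat q\equiv1$ is the only admissible solution, and all results of Section 3 apply to Methods 1–3.*

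The following picture motivates the construction. Regard $h\nabla\hat u$ as a current, so that $Th$ is small when this current is almost free of divergence. Since $h\ge0$, it can only flow in the direction of $\nabla\hat u$.

We stack horizontal bands that accumulate at a hyperplane. In band $j$, an oscillating function $\varphi_j$ drives an almost vertical current. The current returns through one of several *sheets*, and the slope of that sheet determines the remaining horizontal current. Vertical *wires* join neighboring bands into a loop.

As the tolerated residual decreases, the coarser sheets of band $j+1$ become unusable one after another. Closing the loop then requires more of $\varphi_{j+1}$ and less of $\varphi_j$. A small gap in one wire disconnects each loop once it has been used.

### 4.1 Scales and Building Blocks

A dilation changes only the weights $\kappa_\alpha$ and a constant factor in $\|Th\|_Z$. We may therefore assume $[-4,4]^d\subset\Omega$. Points are written $(x,y,\xi)$ with $\xi\in\mathbb R^{d-2}$, and planar vectors are given zero $\xi$-components.

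Fix nonnegative $\zeta,\zeta_1,\zeta_2\in C_c^\infty((-1,1)^{d-2})$ with $\int\zeta^2=1$, $\zeta_1=1$ near $\operatorname{supp}\zeta$, and $\zeta_2=1$ near $\operatorname{supp}\zeta_1$. For $d=2$ these factors equal $1$. Constants in this section are independent of the indices $i,j$.

Put $o_j=(-1)^j$ and

$$y_j=4^{-j},\quad I_j=2^{-j^6},\quad c_j=8^jI_{j-1},\quad\lambda_j=2^{-16j^5},\quad r_{j,i}=2^{-j^5-ij^2}\ \ (0\le i<j^2).$$

For $1\le i<j^2$ define angles and slopes by

$$\vartheta_{j,i}=\frac{i\pi}{2j^2},\qquad I_{j+1}+c_{j+1}s_{j,i}=I_j\cot\vartheta_{j,i}.\tag{4.1}$$

We fix $j_0$ so large that, for $j\ge j_0-1$,

$$0<s_{j,j^2-1}<\dots<s_{j,1}\le y_{j+1},\qquad32\lambda_j\le r_{j,0}^2\le\frac{y_{j+1}}{16},\tag{4.2}$$

$$\lambda_j^{1/2}\le\frac{c_j}{I_j}\lambda_j^{1/2}\le r_{j+1,0}\le r_{j,i}.\tag{4.3}$$

This is possible because $j^{-2}\le\cot\vartheta_{j,i}\le j^2$ and $1\le c_j/I_j\le2^{3j+6j^5}$.

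Fix $0\le\chi\in C_c^\infty\big((\frac38,\frac58)\times(\frac94,\frac{11}4)\big)$ with $\int\chi^2=1$. For a small width $\lambda$ with $1/\lambda\in\mathbb N$, let

$$\chi_{j,\lambda}=\zeta(\xi)\sum_{l=0}^{1/\lambda-1}\chi\Big(\frac x\lambda-l,\frac{y-y_j}\lambda\Big).$$

This function is supported in the *layer* $\lambda<y-y_j<4\lambda$, and $\int\chi_{j,\lambda}^2=\lambda$. For $\Phi\in H^2(\Omega)$ put

$$\bar\Phi(x,y)=\int\Phi\,\zeta^2\,d\xi,\qquad\Lambda_j(\Phi)=\int_0^1\nabla\bar\Phi(x,y_j)\,dx\in\mathbb R^2.$$

Then

$$\lambda^{-1}\int\chi_{j,\lambda}^2\nabla_{x,y}\Phi=\Lambda_j(\Phi)+O(\lambda^{1/2})\|\Phi\|_{H^2}.\tag{4.4}$$

To see this, split both integrals according to the cells $(l\lambda,(l+1)\lambda)\times(y_j,y_j+4\lambda)$. On one cell the two contributions agree when $\nabla\bar\Phi$ is constant. By the trace and Poincaré inequalities and scaling, they differ by at most $C\lambda\|\nabla^2\bar\Phi\|_{L^2(\text{cell})}$. The Cauchy-Schwarz inequality over the $1/\lambda$ cells gives (4.4).

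**Generators.** Let $\chi_j=\chi_{j,\lambda_j}$ and

$$\mathbf n_j=\Big(\frac{o_jI_j}{c_j},-1\Big),\quad\theta_j=\lambda_j^{-2}\,\mathbf n_j\cdot(x,y),\quad\mu_j=\sum_{|\alpha|=m}\kappa_\alpha\mathbf n_j^{2\alpha},\quad A_j=\Big(\frac{\mu_j}2\Big)^{1/2}\lambda_j^{1/2-2m}.$$

The numbers $\mu_j$ are bounded above and away from zero. Define

$$\varphi_j=A_j^{-1}\chi_j(1+\cos\theta_j)\in\mathcal K,\qquad w_j=2c_jA_j\lambda_j\,\chi_j\sin\theta_j.$$

We call $w_j$ the generator of band $j$.

**Lemma 4.2.** *We have $\|\varphi_j\|\to1$, and for $\Phi\in H^2(\Omega)$,*

$$\int\varphi_j\nabla w_j\cdot\nabla\Phi=(o_jI_j,-c_j)\cdot\Lambda_j(\Phi)+O(c_j\lambda_j^{1/2})\|\Phi\|_{H^2}.\tag{4.5}$$

*Let $g$ be smooth on the layer of $\chi_j$, with $|\partial^\alpha g|\le C_\alpha\lambda_j^{-|\alpha|}$ for all $\alpha$, and let $g=1$ for $\tau\le x\le1-\tau$, where $\lambda_j\le\tau\le\frac12$. Then, for all $h\in Q$,*

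$$\int hg\nabla w_j=(o_jI_j,-c_j)\big(\langle h,\varphi_j\rangle+O(\tau^{1/2})\|h\|\big)+O(c_j\lambda_j)\|h\|,\tag{4.6}$$

*where the first error term is a scalar.*

*Proof.* We omit the index $j$. Say that an amplitude $a\in C_c^\infty(\Omega)$ has *size* $D$ if $\|a\|_{H^l}\le C_lD\lambda^{-l}$ for all $l$. Thus $\chi$ and $\chi^2$ have size $\lambda^{1/2}$. For $k\in\{1,m\}$ and $a$ of size $D$,

$$\Big|\int h\,a\,e^{\mathrm i\theta}\Big|\le C\lambda^{2k}\big(\|a\|_{L^2}+\lambda D\big)\|h\|_{H^k},\tag{4.7}$$

and likewise with $2\theta$ in place of $\theta$.

To prove (4.7), extend $h$ to $\mathbb R^d$ and estimate $\|ae^{\mathrm i\theta}\|_{H^{-k}}$ by the Fourier transform. Frequencies of modulus at least $\frac12\lambda^{-2}$ contribute at most $C\lambda^{2k}\|a\|_{L^2}$. The other frequencies come from frequencies of $a$ of modulus at least $\frac12\lambda^{-2}$. They contribute at most $C\lambda^{6k}\|a\|_{H^{3k}}\le C\lambda^{3k}D$.

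Let $\mathcal R=\sum(-1)^{|\alpha|}\kappa_\alpha\partial^{2\alpha}$, so that $\langle h,\psi\rangle=\int h\,\mathcal R\psi$ for $\psi\in C_c^\infty(\Omega)$. By Leibniz' rule,

$$\mathcal R(\chi e^{\mathrm i\theta})=(\mu\lambda^{-4m}\chi+a)e^{\mathrm i\theta},$$

with $a$ of size $\lambda^{3/2-4m}$. Moreover, $\|\chi\|\le C\lambda^mA$. From (4.7) we get

$$\langle h,\varphi\rangle=2A\lambda^{-1}\int h\chi\cos\theta+O(\lambda)\|h\|.\tag{4.8}$$

Direct differentiation shows $\|\varphi\|\le C$. Take $h=\varphi$ in (4.8), and use

$$2(1+\cos\theta)\cos\theta=1+2\cos\theta+\cos2\theta.$$

One integration by parts in $y$ in the oscillating terms gives $\|\varphi\|^2=1+O(\lambda)$.

Next,

$$\nabla w=2cA\lambda^{-1}\mathbf n\,\chi\cos\theta+2cA\lambda\,\nabla\chi\sin\theta.$$

The amplitude $g\nabla\chi$ has size $\lambda^{-1/2}$. The amplitude $(g-1)\chi$ has size $\lambda^{1/2}$ and $L^2$-norm at most $C(\tau\lambda)^{1/2}$. Hence (4.7) and (4.8) imply (4.6).

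Finally, $\varphi\nabla w$ equals $c\,\mathbf n\,\lambda^{-1}\chi^2(1+2\cos\theta+\cos2\theta)$ up to a term of $L^2$-norm $O(c\lambda^{1/2})$. Thus (4.4), together with (4.7) for $k=1$, gives (4.5). □

**Sheets.** Fix a smooth nondecreasing $\sigma$ that vanishes on $(-\infty,\frac32]$, is constant on $[\frac72,\infty)$, and has $\sigma'=1$ on $[2,3]$. Fix a smooth $1$-periodic $\omega$ with $|\omega|,|\omega'|\le1$ and $\omega'=1$ on $[\frac38,\frac58]$.

Let $\pi_j\in C_c^\infty(0,1)$ equal $1$ on $[\lambda_j/4,1-\lambda_j/4]$. Let $\tilde\pi_j(y)$ equal $1$ for $y\le\frac32y_j$ and $0$ for $y\ge2y_j$. These cutoffs, and those of the wires below, are smooth, take values in $[0,1]$, and have $l$-th derivatives bounded by $C_l\lambda_j^{-l}$.

The sheet in band $j$ of width $\lambda$ and slope $s$, $|s|\le\frac14$, is

$$S=\lambda\,\sigma\Big(\frac{y-y_j}\lambda+s\,\omega\Big(\frac x\lambda\Big)\Big)\,\pi_j(x)\,\tilde\pi_j(y)\,\zeta_1(\xi).$$

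The gradient of $\lambda\sigma(\cdots)$ is $\sigma'(\cdots)(s\omega',1)$, and it vanishes outside the layer of width $\lambda$. The *probe* of the sheet is $\psi=\lambda^{-1}\chi_{j,\lambda}^2\in\mathcal K$. For the widths used below, $\nabla S=(s,1)$ on its support, so (4.4) gives

$$\int\psi\nabla S\cdot\nabla\Phi=(s,1)\cdot\Lambda_j(\Phi)+O(\lambda^{1/2})\|\Phi\|_{H^2}.\tag{4.9}$$

Band $j$ contains the following sheets:

* one *flat sheet*, with $(\lambda,s)=(4\lambda_j,0)$;
* the *sloped sheets*, with $(\lambda,s)=(r_{j-1,i}^2,\ o_js_{j-1,i})$ for $1\le i<(j-1)^2$.

By (4.2) and (4.3), their layers and the layer of $w_j$ are pairwise disjoint and lie in $y_j<y<\frac54y_j$.

**Wires.** A wire of index $j$ occupies a rectangle $(-\lambda_j,0)\times(y_-,y_+)$ or $(1,1+\lambda_j)\times(y_-,y_+)$. We say that it lies at $x_0=0$ or at $x_0=1$, respectively. It is the function

$$V=\pm y\,\pi(x,y)\,\zeta_1(\xi),$$

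where the cutoff $\pi$ is compactly supported in the rectangle and equals $1$ at distance at least $\lambda_j/8$ from its boundary.

Its probe is $\psi=\psi_1(x)\psi_2(y)\zeta(\xi)^2$. Here $\psi_1\ge0$ is a rescaled fixed bump of integral one, supported in the middle half of the $x$-interval. The cutoff $\psi_2$ increases from $0$ to $1$ on $[y_-+\lambda_j/4,y_-+\lambda_j]$, decreases to $0$ on $[y_+-\lambda_j,y_+-\lambda_j/4]$, and is locally constant elsewhere.

We use the planar embedding estimate (cf. [5])

$$|\bar\Phi(X)-\bar\Phi(X')|\le C|X-X'|\log\frac1{|X-X'|}\;\|\bar\Phi\|_{H^2((-4,4)^2)},\qquad|X-X'|\le\tfrac12.\tag{4.10}$$

An integration by parts in $y$ then gives

$$\int\psi\nabla V\cdot\nabla\Phi=\pm\big(\bar\Phi(x_0,y_+)-\bar\Phi(x_0,y_-)\big)+O(\lambda_j^{1/2})\|\Phi\|_{H^2}.\tag{4.11}$$

There are three wires of index $j$:

* one at $x_0=1$, with sign $-o_j$, on $(y_{j+1},y_j)$;
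* two at $x_0=0$, with sign $o_j$, on $(y_{j+1},\,3y_{j+1}-r_{j+1,0})$ and $(3y_{j+1}+r_{j+1,0},\,y_j)$.

**The preliminary state.** With $W_j=c_j\lambda_j^{-m-2}$, define

$$u_*=\sum_{j\ge j_0}\Big(w_j+W_j\sum_{\text{sheets of band }j}S+W_j\sum_{\text{wires of index }j}V\Big).$$

The $C^l$-norm of the $j$-th term is at most $c_j2^{C_lj^5}$. Since $c_j=8^j2^{-(j-1)^6}$, we have $u_*\in C_c^\infty(\Omega)$.

On the support of $\varphi_j$ or of any probe, only the corresponding generator, sheet or wire has nonzero gradient. Indeed, the bands $(0,1)\times[y_j,2y_j]$ and the wire rectangles are pairwise disjoint. Within a band the layers are disjoint, and the cutoffs of the sheets equal $1$ near these supports.

### 4.2 Directions with Small Residual

For $j>j_0$, $1\le i<j^2$ and $\vartheta=\vartheta_{j,i}$, let

$$\varphi_{j,i}=\cos\vartheta\,\varphi_j+\sin\vartheta\,\varphi_{j+1},\qquad\varphi_{j,i}^\perp=-\sin\vartheta\,\varphi_j+\cos\vartheta\,\varphi_{j+1}.$$

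Let $\psi^{\rm f}$ be the probe of the flat sheet of band $j$. Let $\psi^{\rm s}$ be the probe of the $i$-th sloped sheet of band $j+1$. Let $\psi^{\rm w}$ be the sum of the probes of the three wires of index $j$. Put

$$p_{j,i}=\varphi_{j,i}+\frac{\cos\vartheta}{W_j}\big(c_j\psi^{\rm f}+I_j\psi^{\rm w}\big)+\frac{\sin\vartheta}{W_{j+1}}\,c_{j+1}\psi^{\rm s}\in\mathcal K.$$

**Lemma 4.3.** *We have $\|p_{j,i}-\varphi_{j,i}\|\le C\lambda_j$, and for all $\Phi\in H^2(\Omega)$,*

$$\Big|\int p_{j,i}\nabla u_*\cdot\nabla\Phi\Big|\le C\,8^jI_jr_{j,i}\|\Phi\|_{H^2}.\tag{4.12}$$

*Proof.* A probe of index $l$ has $Q$-norm at most $C\lambda_l^{-m-1}$. This gives the first claim.

For the second we apply (4.5), (4.9) and (4.11). The error from the sloped sheet is $O(c_{j+1}r_{j,i})\|\Phi\|_{H^2}$, with $c_{j+1}=8^{j+1}I_j$. By (4.3), all other errors are $O(I_jr_{j,i})\|\Phi\|_{H^2}$.

Let $D_j=\bar\Phi(1,y_j)-\bar\Phi(0,y_j)$ be the first component of $\Lambda_j(\Phi)$. The main terms of band $j$ add up to

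$$\cos\vartheta\,\big[(o_jI_j,-c_j)+(0,c_j)\big]\cdot\Lambda_j(\Phi)=o_jI_j\cos\vartheta\,D_j.$$

By (4.1), those of band $j+1$ add up to

$$-o_j\sin\vartheta\,(I_{j+1}+c_{j+1}s_{j,i})D_{j+1}=-o_jI_j\cos\vartheta\,D_{j+1}.$$

The wires contribute $o_jI_j\cos\vartheta\,(D_{j+1}-D_j-E)$, where

$$E=\bar\Phi(0,3y_{j+1}+r_{j+1,0})-\bar\Phi(0,3y_{j+1}-r_{j+1,0}).$$

Everything cancels except the term with $E$. By (4.10), $|E|\le Cj^5r_{j+1,0}\|\Phi\|_{H^2}$, and (4.12) follows. □

### 4.3 A Test Function for the Constraint

**Lemma 4.4.** *For $j>j_0$ and $1\le i<j^2$ there is $\Phi_{j,i}\in H^2(\Omega)$, compactly supported in $\Omega$ and vanishing for $|y|\ge4y_j$, such that $\|\Phi_{j,i}\|_{H^2}\le C2^{7j}/r_{j,i-1}$ and*

$$-\langle h,\varphi_{j,i}^\perp\rangle\le\frac1{I_j}\Big|\int h\nabla u_*\cdot\nabla\Phi_{j,i}\Big|+C2^{-j}\|h\|\quad\text{for all }h\in\mathcal K.\tag{4.13}$$

*Proof.* *Step 1: the vertical profile.* We define $P(y)$, with $P(0)=0$, through its derivative. Let $P'=0$ outside the intervals $(\frac34y_l,\frac32y_l)$, $l\ge j$. Within them prescribe:

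* for $l=j$: $P'=0$ on $[y_j,\,y_j+\frac12r_{j,0}^2]$, and $P'=y_j$ on $[y_j+r_{j,0}^2,\,\frac54y_j]$;
* for $l=j+1$: $P'=s_{j,i}$ on $[y_l,\,y_l+\frac12r_{j,i-1}^2]$, and $P'=y_l$ on $[y_l+r_{j,i-1}^2,\,\frac54y_l]$;
* for $l\ge j+2$: $P'=y_l$ on $[y_l,\frac54y_l]$.

Interpolate $P'$ linearly on the remaining subintervals. Then

$$0\le P\le y_j^2,\qquad0\le P'\le1,\qquad\|P''\|_{L^2}\le C/r_{j,i-1}.$$

In every band $l\ge j$, the function $P'$ is constant on the layer of $w_l$, and

$$P'\ge|s|\quad\text{on the layer of each sheet of slope }s.\tag{4.14}$$

To check (4.14), note that in band $j+1$ the sloped sheets numbered $i'\ge i$ lie where $P'=s_{j,i}\ge s_{j,i'}$. Every other sloped sheet of a band $l\ge j$ lies where $P'=y_l$, and (4.2) applies.

*Step 2: definition of $\Phi$.* Choose a smooth $\Gamma$ with $0\le\Gamma'\le1$, $\Gamma(o_j/2)=0$, $|\Gamma^{(l+1)}|\le C_ly_j^{-l}$, and

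$$\Gamma'(t)=1\ \text{ for }|t|\le\tfrac12-2y_j,\qquad\Gamma'(t)=0\ \text{ for }|t|\ge\tfrac12-y_j.$$

Put $\Psi=\Gamma\big(o_j(x-\frac12)+P(y)\big)$. Then

$$\nabla\Psi=g\,(o_j,P'),\qquad g=\Gamma'\big(o_j(x-\tfrac12)+P(y)\big)\ge0.$$

The function $\Psi$ vanishes for $x\ge1-y_j/2$ and is constant for $x\le y_j/2$. Also, $g=1$ for $3y_j\le x\le1-3y_j$.

Fix a smooth $\Theta_0$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. With $\varrho(x)=(r_{j,0}^2+x^2)^{1/2}$, let

$$\Theta=\Theta_0\Big(\frac{4(y-3y_j)}{y_j\varrho(x)}\Big),\qquad\Phi=\Phi_{j,i}=\Psi\,\Theta\,\Theta_0(-2x-3)\,\Theta_0\Big(-\frac{4y}{y_j}-2\Big)\,\zeta_2(\xi).$$

For $|x|\le2$, we have $\Theta=1$ if $y\le\frac94y_j$, and $\Theta=0$ if $y\ge\frac{15}4y_j$. This gives the assertion on the support. The last three factors of $\Phi$ equal $1$ near $\operatorname{supp}u_*$.

*Step 3: the norm.* The derivatives of $\Theta$ are supported in $|y-3y_j|\le y_j\varrho/4$. There $|\nabla^l\Theta|\le C(y_j\varrho)^{-l}$ for $l=1,2$. On $(-2,2)^2$, therefore,

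$$\|\Theta\|_{H^2}^2\le Cy_j^{-3}\int_{-2}^2\varrho^{-3}\,dx\le Cy_j^{-3}r_{j,0}^{-2}.$$

The function $\Psi$ and its gradient are bounded, and $\|\Psi\|_{H^2}\le C/r_{j,i-1}$. The product of the remaining factors has $C^2$-norm at most $C16^j$. Since $r_{j,i-1}\le r_{j,0}$, we obtain $\|\Phi\|_{H^2}\le C2^{7j}/r_{j,i-1}$.

*Step 4: wires, earlier bands and sheets.* The function $\Phi$ vanishes on the bands $l<j$ and on all wires at $x_0=1$.

It is locally constant on the wires at $x_0=0$. Among these, only the wires of index $j-1$ come near the transition zone of $\Theta$. On them $|x|\le\lambda_{j-1}\le r_{j,0}$, so the transition zone passes through their gap $|y-3y_j|<r_{j,0}$. Thus the wires and the earlier bands contribute nothing to $\nabla u_*\cdot\nabla\Phi$.

On the bands $l\ge j$ we have $\Phi=\Psi$ near $\operatorname{supp}u_*$. Consider a sheet $S$ in such a band. The derivatives of its cutoffs do not contribute, because $g=0$ on $\operatorname{supp}\pi_l'$, $P'=0$ on $\operatorname{supp}\tilde\pi_l'$, and $\Psi$ does not depend on $\xi$. By (4.14),

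$$\nabla S\cdot\nabla\Phi=\pi_l\tilde\pi_l\zeta_1\,\sigma'\,g\,(o_js\,\omega'+P')\ge0.$$

For $h\in\mathcal K$ we conclude that

$$\int h\nabla u_*\cdot\nabla\Phi\ge\sum_{l\ge j}\int h\nabla w_l\cdot\nabla\Phi.$$

*Step 5: generators.* On the layer of $w_l$ the function $P$ is affine. Hence (4.6) applies with index $l$ and $\tau=3y_j$, with uniform constants. By (4.1),

$$(o_lI_l,-c_l)\cdot(o_j,P')=\begin{cases}I_j,&l=j,\\-I_j\cot\vartheta_{j,i},&l=j+1,\\O(c_l),&l\ge j+2.\end{cases}$$

Both $\sum_{l\ge j+2}c_l$ and $\sum_{l\ge j}c_l\lambda_l$ are $O(2^{-j}I_j)$. Writing $\vartheta=\vartheta_{j,i}$, we obtain

$$\int h\nabla u_*\cdot\nabla\Phi\ge I_j\big(\langle h,\varphi_j\rangle-\cot\vartheta\,\langle h,\varphi_{j+1}\rangle\big)-C2^{-j}I_j(1+\cot\vartheta)\|h\|.$$

Multiplication by $\sin\vartheta/I_j$ gives (4.13). □

### 4.4 Identifiability and Proof of Theorem 4.1

We first perturb $u_*$ so that $T$ becomes injective. Choose $U\in C^\infty(\mathbb R)$ with $U(y)>0$ for $y\ne0$ and

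$$|U(y)|+|U'(y)|\le2^{-8j}I_jr_{j+1,0}\quad\text{for }|y|\le4y_j,\ j\ge j_0.$$

A sum of bumps compactly supported in $\mathbb R\setminus\{0\}$, with sufficiently small positive coefficients, has these properties. Let $u_\Omega$ solve $-\Delta u_\Omega=1$ with zero boundary values, and put

$$\hat u=u_*+t\,U(y)\,u_\Omega,\qquad t\in(0,1).$$

Both $p_{j,i}$ and $\Phi_{j,i}$ vanish for $|y|\ge4y_j$. By the bounds on $U$ and on $\|\Phi_{j,i}\|_{H^2}$, the estimates (4.12) and (4.13) remain valid for $\hat u$ in place of $u_*$, with larger constants.

The function $\partial_xu_\Omega$ is harmonic and not identically zero. Hence $U\partial_xu_\Omega\ne0$ on a dense set. The interiors of the sets $\{\partial_x\hat u=0\}$ are therefore pairwise disjoint for different $t$, so only countably many are nonempty. We fix $t$ such that $\{\nabla\hat u\ne0\}$ is dense.

Injectivity now follows by a classical argument (cf. [1]). If $Th=0$, then $\nabla h\cdot\nabla\hat u+h\Delta\hat u=0$. Multiplication by $\operatorname{sign}h$ gives $\operatorname{div}(|h|\nabla\hat u)=0$. Testing with $\hat u$ yields $\int|h||\nabla\hat u|^2=0$, and so $h=0$ by continuity. By (2.3), $\hat q$ is the only admissible solution.

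Finally, enumerate the pairs $(j,i)$, $j>j_0$, $1\le i<j^2$, lexicographically by $n$. Set

$$p_n=p_{j,i},\qquad\varepsilon_n=2^{j^2/2}I_jr_{j,i}=2^{-j^2/2}I_jr_{j,i-1}.$$

The numbers $\varepsilon_n$ decrease to zero. The functions $\varphi_j$ have disjoint supports and are thus orthogonal. Lemmas 4.2 and 4.3 therefore give $\|p_n\|\to1$ and $p_n\rightharpoonup0$.

By (2.2), elliptic regularity, (4.12) and (4.13), we have for all $h\in\mathcal K$

$$\|Tp_n\|_Z\le C2^{3j-j^2/2}\varepsilon_n,\qquad-\langle h,\varphi_{j,i}^\perp\rangle\le C2^{7j-j^2/2}\,\frac{\|Th\|_Z}{\varepsilon_n}+C2^{-j}\|h\|.$$

If $i<j^2-1$, then

$$\Big\|p_{n+1}-p_n-\sin\Big(\frac\pi{2j^2}\Big)\varphi_{j,i}^\perp\Big\|\le Cj^{-4}.$$

In this case (3.5) and (3.6) hold with $\eta_n=Cj^{-4}$.

If $i=j^2-1$, then both $p_n$ and $p_{n+1}$ lie within $Cj^{-2}$ of $\varphi_{j+1}$. In this case (3.5) and (3.6) hold with $\eta_n=Cj^{-2}$.

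Altogether $\sum_n\eta_n\le C\sum_jj^{-2}<\infty$, and Assumption 1 is verified. □

## 5 Conclusions and Outlook

For $d\ge2$, the local convergence theorem of [6] for the conductivity problem does not extend to solutions on the boundary of the admissible set. Smooth data, identifiability and a close initial guess do not repair it, and neither does a return to the feasible path. What survives is convergence in every $H^s$ with $s<m$. The example shows that the endpoint $s=m$ can fail for generic nearby initial guesses.

The construction needs two space directions, so the case $d=1$ remains open. It also uses a very degenerate state, whose gradient vanishes to infinite order on a piece of a hyperplane. We do not know whether norm convergence of the constrained methods can be guaranteed when the state is analytic or has only nondegenerate critical points.
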